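\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1}\quad}

\begin{document}
\title{\textbf{One Way to Hide? A Uniqueness Criterion for Insider Trading with Legal Risk and a Binary Asset}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Kyle-type model of Ma, Xia, and Zhang (2025), in which an insider who knows a binary asset value trades among $N$ liquidity traders and risks prosecution. With Gaussian liquidity flow and civil penalties, we prove that for every $N$ there is exactly one equilibrium, even if the insider may randomize, under a log-concavity condition weaker than their convexity assumption. For symmetric hazard rates, this condition is also necessary for uniqueness at all priors and noise levels. Under it we settle the critical stealth index $\gamma=1/2$: the limiting equilibrium is unique and the finite-population equilibria converge to it. Local regularity of the hazard rate yields exact convergence rates. For convex hazard rates and detection scales at most $\sqrt N$, uniqueness for large $N$ and convergence persist when the Gaussian flow is replaced by the actual sum of i.i.d.\ orders with finite variance and Fisher information. At larger power scales, pure equilibria of that model can fail to exist.
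\end{abstract}

\section{Introduction}

The purpose of this paper is to determine when a market with an illegal insider and a crowd of liquidity traders makes a single prediction about the insider's trade size, and how quickly this prediction stabilizes as the crowd grows. We work in the one-period framework of Ma, Xia, and Zhang (2025), henceforth MXZ, where the asset takes two values and the probability of prosecution depends on the insider's order in units of $N^{\beta}$, with $N$ the number of liquidity traders. The question matters for calibration, since a stealth level inferred from one equilibrium says little if the same parameters support others.

Uniqueness is delicate in the model of Kyle (1985) even without legal risk. Rochet and Vila (1994) obtained it when the insider observes the noise. For the original Gaussian model, the work of Boulatov, Kyle, and Livdan (2013) and McLennan, Monteiro, and Tourky (2017) was completed only recently by Monteiro and Tourky (2026), whose argument relies on a Gaussian asset value. Closer to our setting, Cho and El Karoui (2000) exhibited a unique nonlinear equilibrium for a Bernoulli value without penalties, and we claim no novelty for the pure equilibrium of that case. Randomized orders have been studied in discrete Kyle games by K\"uhn and Lorenz (2023).

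Turning to legal risk, Carr\'e, Collin-Dufresne, and Gabriel (2022) proved uniqueness for uniformly distributed value and noise, with penalties depending on the order alone. Kacperczyk and Pagnotta (2024) considered profit-based penalties, and \c{C}etin (2023) quadratic penalties in continuous time. MXZ added the population size. For civil penalties and a convex hazard rate, their main result (Thm.~4.1) gives a pure equilibrium for each $N$ and identifies the stealth index as $\gamma=\min\{\beta,1/2\}$. When $\gamma<1/2$, it also gives a unique limiting equilibrium and upper bounds on the distance to it. Qiao and Xia (2026) developed a continuous-time version, whose approximation result likewise concerns $\gamma<1/2$.

Three matters are left open by MXZ and, to our knowledge, by later work. First, the finite-population equilibrium is not shown to be unique. Second, neither uniqueness of the limit nor convergence is available at $\gamma=1/2$, although detection through order flow imbalances, their leading example, has exactly $\beta=1/2$. Third, the liquidity flow is taken to be Gaussian by appeal to the central limit theorem, without a proof that equilibria survive this substitution.

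We contribute the following results.
\begin{itemize}
\item \textsl{Uniqueness.} With Gaussian flow and civil penalties, a log-concavity condition implied by the assumption of MXZ gives exactly one equilibrium for every $N$, among all mixed strategies. For symmetric hazard rates, uniqueness at all priors and noise levels is equivalent to this condition (Section \ref{s:civil}).
\item \textsl{The critical index and exact rates.} In the same setting, the limiting equilibrium at $\gamma=1/2$ is unique and is the limit of the finite-population equilibria. Under local regularity of the hazard rate we find the exact rates (Section \ref{s:civil}).
\item \textsl{The actual order flow.} For convex hazard rates, $\beta\le1/2$, and i.i.d.\ orders with finite variance and Fisher information, the equilibrium is unique for large $N$ and has the same limit as in the Gaussian model. The bound on $\beta$ cannot be raised (Section \ref{s:exact}).
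\item \textsl{Criminal penalties.} With Gaussian flow, uniqueness for every $N$ extends to convex hazard rates with convex criminal penalties. Under power-law asymptotics, so do uniqueness of the limit and convergence at $\gamma=1/2$ (Section \ref{s:crim}).
\end{itemize}

Two devices are borrowed from MXZ: indexing pure strategies by the gap between the buy and sell orders, and the log-concavity of expected margins under a pure strategy (their Lemma B.1). The second relies on a logistic price, which is lost once the insider randomizes. We exclude randomization by a covariance inequality that couples the buyer's and the seller's first-order conditions. We then show that relative price impact increases with the gap for every prior, which leaves one pure equilibrium. These arguments are in Appendix \ref{A}, and the theorems are proved in Appendices \ref{B}, \ref{C}, and \ref{D}.

\section{The model with legal risk}

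The asset value $V$ equals $v\in\{0,1\}$ with probability $p_v$, where $p_1=p\in(0,1)$ and $p_0=1-p$. The $N$ \textbf{liquidity traders} submit a net order $L_N$. Except in Section \ref{s:exact}, the flow is Gaussian: $L_N=\sqrt N W$ with $W\sim\mathrm{Normal}(0,\sigma^2)$. The \textbf{insider} observes $V$ and submits an order $Z$, with $(V,Z)$ independent of $L_N$. The \textbf{market maker} observes $Y=L_N+Z$ and charges $P(Y)$, where $P:\R\to[0,1]$ is Borel. We write $\eps_v=2v-1$ for the profitable direction of trade.

\subsection{Prosecution and penalties}

An order $z$ is prosecuted with probability $1-e^{-\lambda(N^{-\beta}z)}$, where $\beta\ge0$. Throughout, the \textbf{hazard rate} $\lambda$ is continuous with $\lambda(0)=0$, and each $\lambda_v(x):=\lambda(\eps_vx)$ is nondecreasing and continuously differentiable on $(0,\infty)$. We call $\lambda$ a \textsl{convex hazard rate} if each $\lambda_v$ is also convex with $\lambda_v'>0$. This is Assumption 4.1 of MXZ.

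A prosecuted insider pays a criminal penalty $C(z)\ge0$ and $\chi\ge1$ times any profit. Put $\chi_0=\chi-1$. The insider's objective is
\begin{equation}
J_N(P;z,v)=\E\Big[(v-P(L_N+z))z-\big(1-e^{-\lambda(N^{-\beta}z)}\big)\Big(C(z)+\chi\big((v-P(L_N+z))z\big)^+\Big)\Big].
\end{equation}
Orders with $\eps_vz\le0$ earn at most zero.

\subsection{Equilibrium with randomized orders}

\begin{definition}\label{d:eq}
A strategy is a pair $\mu=(\mu_0,\mu_1)$ of Borel probability measures on $\R$, where $\mu_v$ is the law of $Z$ given $V=v$. An \underline{equilibrium} is a pair $(\mu,P)$ such that: \\
(i) each $\mu_v$ is concentrated on the maximizers of $J_N(P;\cdot,v)$; \\
(ii) the price is rational, that is, $P(Y)=\E[V|Y]$ a.s.
\end{definition}

Equilibria with the same strategy are identified, as their prices agree almost surely. An equilibrium is \textsl{pure} if each $\mu_v$ is a point mass at some $Z(v)$. The equilibria of MXZ are the pure ones. For these, with Gaussian flow, the price is
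\begin{equation}\label{e:price}
P_N(Z;y)=\Big(1+\frac{p_0}{p_1}\exp\frac{(Z(0)-Z(1))(2y-Z(0)-Z(1))}{2N\sigma^2}\Big)^{-1}.
\end{equation}

\section{Limiting equilibrium}

The \textbf{stealth index} $\gamma$ is the exponent at which the insider's orders grow with $N$. We need the limiting notion of MXZ only for $\gamma\le1/2$.

\begin{definition}
Let $\gamma\in[0,1/2]$ and let the flow be Gaussian. A \underline{$\gamma$-limiting equilibrium} is a pair $(\tilde Z,\tilde P)$ with $\tilde Z(0)<0<\tilde Z(1)$ such that: \\
(i) $\tilde Z(v)$ maximizes $\lim_{N\to\infty}N^{-\gamma}J_N(\tilde P(N^{-1/2}\cdot);N^\gamma\tilde z,v)$ over $\{\eps_v\tilde z>0\}$, with a nonzero value; \\
(ii) $\tilde P\equiv p$ if $\gamma<1/2$, and $\tilde P=P_1(\tilde Z;\cdot)$ if $\gamma=1/2$.
\end{definition}

Below $1/2$, the limiting price is constant and the two types of insider solve separate problems. For civil penalties and a convex hazard rate, MXZ bound the error in this range by $O(N^{2\gamma-1})$ for scaled orders and $O(N^{\gamma-1/2})$ for prices. At $\gamma=1/2$ the types remain coupled through the price, so the limit is as hard to analyze as the finite market.

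\section{Main scenario: Civil penalties}\label{s:civil}

Let $C\equiv0$. For an order $z=\eps_vN^\beta x$ with $x\ge0$, the objective factors as
\begin{equation}\label{e:w}
J_N(P;z,v)=N^\beta w_v(x)\,\E|v-P(L_N+z)|,\qquad w_v(x):=x\big(\chi e^{-\lambda_v(x)}-\chi_0\big).
\end{equation}
Thus $w_v$ is the trade size discounted for legal risk. It satisfies $w_v(x)\le x$, and $w_v(x)/x\to1$ as $x\searrow0$. Let $\bar x_v\in(0,\infty]$ be its smallest maximizer, with $\bar x_v=\infty$ if there is none. On the interval where $w_v>0$, set
\begin{equation}\label{e:h}
h_v(x):=\frac{w_v'(x)}{w_v(x)}=\frac{1-\tau_v(x)}{x},\qquad\tau_v(x):=\frac{\chi x\lambda_v'(x)}{\chi-\chi_0e^{\lambda_v(x)}}\ge0.
\end{equation}

\begin{assumption}\label{a:1}
For $v\in\{0,1\}$, $w_v$ is positive and strictly log-concave on $(0,\bar x_v)$.
\end{assumption}

It suffices that $x\lambda_v'(x)$ be nondecreasing. Indeed, $\tau_v$ is then nondecreasing, $\bar x_v$ is the first point at which it reaches $1$, and $h_v$ decreases strictly before that point. This covers every convex hazard rate, for which moreover $\bar x_v<\infty$. It also covers $\lambda(z)=|z|^\theta$ for all $\theta>0$, as well as $\lambda(z)=\log(1+|z|)$.

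Our main result follows. Here and below, $K$ denotes a positive constant independent of $N$, which may change from line to line.

\begin{theorem}\label{t:1}
Let the flow be Gaussian, $C\equiv0$, and Assumption \ref{a:1} hold. Put $\gamma=\min\{\beta,1/2\}$. In (ii) and (iii), assume also that $\bar x_0,\bar x_1<\infty$ if $\beta<1/2$.

\smallskip\noindent(i) For every $N\ge1$ there is exactly one equilibrium $(Z_N^*,P_N^*)$ in the sense of Definition \ref{d:eq}, and it is pure.

\smallskip\noindent(ii) If $\beta\ge1/2$, there is exactly one $\gamma$-limiting equilibrium $(\tilde Z^*,\tilde P^*)$. If $\beta<1/2$, then $\tilde Z^*=(-\bar x_0,\bar x_1)$, $\tilde P^*\equiv p$ is the $\gamma$-limiting equilibrium with the smallest trade sizes. In both cases,
\[
E_N:=N^{-\gamma}Z_N^*-\tilde Z^*\longrightarrow0.
\]

\noindent(iii) The rates are as follows.

(a) Let $\beta<1/2$. Then $N^{1/2-\beta}(P_N^*(Y)-p)\to p_0p_1(\bar x_0+\bar x_1)W/\sigma^2$ a.s. For a convex hazard rate,
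\begin{equation}\label{e:bound}
|E_N(v)|\le\sigma^{-2}\bar x_v^2(\bar x_0+\bar x_1)N^{2\beta-1},\qquad N\ge1.
\end{equation}
Whenever $h_v'(\bar x_v)$ exists and is nonzero,
\begin{equation}\label{e:exact}
\lim_{N\to\infty}N^{1-2\beta}|E_N(v)|=\frac{p_v(\bar x_0+\bar x_1)}{\sigma^2|h_v'(\bar x_v)|}.
\end{equation}

(b) Let $\beta=1/2$. Then $E_N=0$ and $P_N^*(\sqrt N\,\cdot)=\tilde P^*$ for all $N$.

(c) Let $\beta>1/2$. Then $\sup_y|P_N^*(\sqrt Ny)-\tilde P^*(y)|\le K|E_N|$. For a convex hazard rate, $|E_N|\le KN^{1/2-\beta}$. If $\lambda_v'(x)\sim\theta K_vx^{\theta-1}$ as $x\searrow0$ for both $v$, with $\theta,K_0,K_1>0$, then $N^{\theta(\beta-1/2)}E_N$ has a finite nonzero limit, given by \eqref{e:superrate}.
\end{theorem}

By (a), the exponents found by MXZ for $\beta<1/2$ cannot be improved. The error has a different source on each side of $1/2$. Below it, the limit neglects price impact, while above it, the limit neglects legal risk.

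\begin{example}
Take the calibration of MXZ: $p=1/2$, $\chi=3$, $\sigma=1000$, $\lambda(z)=z^2/(2\sigma^2)$, and $\beta<1/2$. Then $\bar x_v=\sigma a$, where $3(1-a^2)=2e^{a^2/2}$, so $a^2\approx0.246$. Also $h_v'(\bar x_v)=-(3-a^2)/\bar x_v^2$. With $\bar z=N^\beta\sigma a$, formula \eqref{e:exact} reads
\[
\bar z-Z_N^*(1)\sim\frac{\bar z^3}{(3-a^2)N\sigma^2}.
\]
For the three parameter sets in their Table 3, this approximation gives orders of $9813$, $9811$, and $12859$ shares. Their numerical values are $9813$, $9811$, and $12862$.
\end{example}

When $\bar x_v=\infty$, the equilibrium is still unique, but other trading scales can appear.

\begin{example}
Let $p=1/2$, $\chi=1$, $\beta<1/2$, and $\lambda(z)=\log(1+|z|)$, so that $w_v(x)=x/(1+x)$. By \eqref{e:sys} and Lemma \ref{l:r}, both scaled trade sizes solve $x^2(1+x)=\sigma^2N^{1-2\beta}$. Hence $Z_N^*(1)\sim\sigma^{2/3}N^{(1+\beta)/3}$, with an exponent strictly between $\beta$ and $1/2$.
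\end{example}

The next theorem shows that Assumption \ref{a:1} is the exact condition when purchases and sales are policed alike.

\begin{theorem}\label{t:2}
Let the flow be Gaussian, $C\equiv0$, and $\lambda$ even. Fix $N$, $\beta$, and $\chi$. The equilibrium exists and is unique for all $p\in(0,1)$ and $\sigma>0$ if and only if Assumption \ref{a:1} holds. If it fails, there are two distinct pure equilibria for $p=1/2$ and some $\sigma$.
\end{theorem}

\section{Beyond normality: The actual order flow}\label{s:exact}

Now let $L_N=X_1+\dots+X_N$, where the $X_i$ are i.i.d.\ with mean zero and variance $\sigma^2$. For a random variable with an absolutely continuous density $f$, the Fisher information is $I=\int(f')^2/f$. Otherwise $I=\infty$.

\begin{assumption}\label{a:2}
$I(L_n)<\infty$ for some $n$.
\end{assumption}

This holds whenever $X_1$ has a density of bounded variation (Bobkov, Chistyakov, and G\"otze (2014) Thm.~1.3), so orders may be skewed, bounded, or heavy-tailed. Under Assumption \ref{a:2}, Johnson and Barron (2004) proved that
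\begin{equation}\label{e:eta}
\eta_N:=\big(N\sigma^2I(L_N)-1\big)^{1/2}\longrightarrow0.
\end{equation}
If also $\E X_1^4<\infty$, then $\eta_N=O(N^{-1/2})$ (Bobkov, Chistyakov, and G\"otze (2014) Thm.~1.1).

\begin{theorem}\label{t:3}
Let $C\equiv0$, let $\lambda$ be a convex hazard rate, and let Assumption \ref{a:2} hold.

\smallskip\noindent(i) Let $\beta\le1/2$. For all large $N$ there is exactly one equilibrium, and it is pure. Its strategy $Z_N^*$ satisfies $E_N:=N^{-\beta}Z_N^*-\tilde Z^*\to0$, with $\tilde Z^*$ as in Theorem \ref{t:1}. If $\beta<1/2$, then $|E_N|\le KN^{2\beta-1}$, and \eqref{e:exact} holds whenever $h_v'(\bar x_v)$ exists. If $\beta=1/2$, then $|E_N|\le K\eta_N$.

\smallskip\noindent(ii) Let $\beta>1/2$, and let $X_1$ have a scaled Student law with more than two degrees of freedom. For all large $N$ there is no pure equilibrium.
\end{theorem}

For $\beta<1/2$, even the leading error term depends on the order distribution only through its variance. For $\beta>1/2$, legal risk no longer keeps the insider out of the tails of the flow, where a heavy-tailed crowd makes large orders look uninformed. A related effect in limit order markets is studied by \c{C}etin, Lin, and Livieri (2026).

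\section{Further discussion: Criminal penalties}\label{s:crim}

We return to Gaussian flow and allow $C\neq0$.

\begin{assumption}\label{a:3}
$\lambda$ is a convex hazard rate. Each $C_v(x):=C(\eps_vx)$ is continuous, convex, and nondecreasing on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $C_v(0)=0$.
\end{assumption}

For the limit we also need constants $\theta,\alpha\ge1$ and $K_\theta,K_\alpha>0$ such that
\begin{equation}\label{e:power}
\lambda(z)\sim K_\theta|z|^\theta\ \text{ as }z\to0,\qquad C(z)\sim K_\alpha|z|^\alpha\ \text{ as }|z|\to\infty.
\end{equation}
Under these conditions and further remainder bounds, MXZ (Thm.~SA.1) prove existence, obtain $\gamma=\min\{\beta\theta/(\theta+\alpha-1),1/2\}$, and treat convergence for $\gamma<1/2$. We add uniqueness and the remaining case.

\begin{theorem}\label{t:4}
Let the flow be Gaussian and Assumption \ref{a:3} hold.

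\smallskip\noindent(i) For every $N\ge1$ there is exactly one equilibrium $(Z_N^*,P_N^*)$, and it is pure.

\smallskip\noindent(ii) If \eqref{e:power} holds and $\beta\theta/(\theta+\alpha-1)\ge1/2$, there is exactly one $1/2$-limiting equilibrium $(\tilde Z^*,\tilde P^*)$. Moreover, $N^{-1/2}Z_N^*\to\tilde Z^*$, and $P_N^*(\sqrt N\,\cdot)\to\tilde P^*$ uniformly.
\end{theorem}

\section{Conclusions}

Under the assumptions of MXZ, their model has one equilibrium at every population size, and the stealth index is the true growth exponent of that equilibrium, including at $\gamma=1/2$. With civil penalties and symmetric enforcement, uniqueness at all priors and noise levels is decided by the log-concavity of the risk-discounted trade size. With civil penalties and a convex hazard rate, the Gaussian approximation is justified under Assumption \ref{a:2} for $\beta\le1/2$.

Our arguments use the two-point law of $V$ in an essential way. We have not found a necessary condition for asymmetric hazard rates, and we do not describe mixed equilibria in the situation of Theorem \ref{t:3}(ii).

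\begin{appendices}

\section{Uniqueness in a reduced game}\label{A}

Let $\xi$ be standard normal with density $\varphi$. In the \textsl{reduced game}, the flow is $\xi+Z$ and orders with $\eps_vz\le0$ earn at most zero. An order $\eps_vu$ with $u\ge0$ earns
\[
\Pi_v(u)=\omega_v(u)G_v(u)-c_v(u),\qquad G_v(u):=\E|v-P(\xi+\eps_vu)|.
\]
Equilibria are as in Definition \ref{d:eq}. Put $s_N=\sigma\sqrt N$ and $\delta_N=N^\beta/s_N$. Dividing orders and payoffs by $s_N$ turns the Gaussian model into the reduced game with
\begin{equation}\label{e:red}
\omega_v(u)=\delta_Nw_v(u/\delta_N),\qquad c_v(u)=\big(1-e^{-\lambda_v(u/\delta_N)}\big)C(\eps_vs_Nu)/s_N.
\end{equation}

We call a pair $(\omega,c)$ \textsl{regular} if the following hold for some $b\in(0,\infty]$.
\begin{itemize}
\item Both functions are continuous on $[0,\infty)$, $C^1$ on $(0,\infty)$, and zero at $0$. Also $\omega(u)\le u$, and $c$ is nondecreasing.
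\item $\omega'>0$ on $(0,b)$, and $b$ maximizes $\omega$ if $b<\infty$.
\item On $(0,b)$, $A:=\omega/\omega'$ increases strictly from $0$ to $\infty$, and $B:=c'/\omega'$ is nondecreasing with $B(0+)=0$.
\end{itemize}
For regular pairs, with $\rho_v:=-G_v'/G_v$, we have
\begin{equation}\label{e:der}
\Pi_v'=\omega_v'G_v\big(1-A_v\rho_v-B_v/G_v\big)\quad\text{on }(0,b_v).
\end{equation}
Finally, for $\zeta\ge0$ define
\[
S_v(\zeta,y)=\frac{p_{1-v}\varphi(y-\zeta)}{p_v\varphi(y)+p_{1-v}\varphi(y-\zeta)},\qquad M_v(\zeta)=\E S_v(\zeta,\xi),\qquad r_v(\zeta)=\frac{\E\,\partial_yS_v(\zeta,\xi)}{M_v(\zeta)}.
\]

\begin{lemma}\label{l:r}
The functions $M_v,r_v$ are smooth, with $r_v(0)=0$ and $r_v'(0)=p_v$. For $\zeta>0$ we have $0<r_v(\zeta)\le\zeta$, $M_v'(\zeta)<0$, and $r_v'(\zeta)>0$. If $p=1/2$, then $r_v(\zeta)=\zeta/2$.
\end{lemma}

\begin{proof}
Write $S=S_v(\zeta,y)$. Its log-odds are $\log(p_{1-v}/p_v)+\zeta y-\zeta^2/2$. Hence $r_v=\zeta\,\E[S(1-S)]/\E S$, which gives smoothness, the values at $0$, and the bounds.

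Fix $\zeta>0$, and let $\pi$ be the probability measure with density $S\varphi/M_v$. Gaussian integration by parts shows that $r_v$ is the mean of $\pi$. If $p=1/2$, then $\pi$ is symmetric about $\zeta/2$, which proves the last claim.

Let $j(y):=\partial_\zeta\log S=(1-S)(y-\zeta)$. Since $p_vS\varphi(y)=p_{1-v}(1-S)\varphi(y-\zeta)$,
\[
M_v'=\int jS\varphi\,\dd y=\frac{p_{1-v}}{p_v}\int(1-S)^2(y-\zeta)\varphi(y-\zeta)\,\dd y<0,
\]
because $(1-S)^2$ is strictly decreasing in $y$. Thus $\bar j:=\int j\,\dd\pi<0$. On $(-\infty,\zeta)$, the function $-j$ is a product of two positive decreasing functions, so $j$ increases strictly from $-\infty$ to $0$. On $[\zeta,\infty)$ we have $j\ge0$. Therefore $j-\bar j$ changes sign exactly once, from negative to positive, at some $y_0$. It follows that
\[
r_v'=\Cov_\pi(y,j(y))=\int(y-y_0)(j(y)-\bar j)\,\pi(\dd y)>0.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:red}
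If both pairs $(\omega_v,c_v)$ are regular, the reduced game has exactly one equilibrium. It is pure, and each type has a unique best response to its price. Its orders are $(-u_0,u_1)$, where $(u_0,u_1)$ is the only solution in $(0,b_0)\times(0,b_1)$ of
\begin{equation}\label{e:foc}
A_v(u_v)\,r_v(\zeta)+\frac{B_v(u_v)}{M_v(\zeta)}=1,\quad v\in\{0,1\},\qquad\zeta=u_0+u_1.
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}\quad In Steps 1 and 2, $(\mu,P)$ is an arbitrary equilibrium.

\step1 We locate the optimal orders. Put
\[
g_v(y)=p_v\int\varphi(y-z)\,\mu_v(\dd z),\qquad m_v(y)=\frac{p_v}{g_v(y)}\int z\varphi(y-z)\,\mu_v(\dd z).
\]
After a change on a null set, which affects no payoff, $P=g_1/(g_0+g_1)\in(0,1)$. So $G_v$ is smooth and positive, and \eqref{e:der} gives $\Pi_v'>0$ near $0$. Both optimal payoffs are therefore positive, and $\mu_v$ is concentrated on $\{\eps_vz>0\}$. In particular, $m_0<0<m_1$.

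Differentiation under the integral shows that $(\log g_v)'=m_v-y$, and that $m_v'(y)$ is the variance of $Z$ given $V=v$ and flow $y$. Thus $m_0,m_1$ are nondecreasing, and
\[
P'=P(1-P)\Delta,\qquad\Delta:=m_1-m_0>0.
\]
For $y\le0$ we have $\Delta(y)\ge\kappa:=-m_0(0)>0$. Hence $P(y)$ is at most a constant times $e^{\kappa y}$ on $\R$, and $G_0$ decays exponentially. By symmetry, so does $G_1$. Since $\Pi_v(u)\le uG_v(u)$, the set $\mathcal U_v$ of maximizers of $\Pi_v$ is bounded. So $m_0$, $m_1$, and $\Delta$ are bounded, and
\[
G_v'(u)=-\E P'(\xi+\eps_vu)<0.
\]

If $b_v<\infty$, then $\Pi_v(u)<\Pi_v(b_v)$ for $u>b_v$, and $\Pi_v'(b_v)<0$. Thus $\mathcal U_v\subset(0,b_v)$ in all cases, and \eqref{e:der} gives
\[
\rho_v=\frac{1-B_v/G_v}{A_v}\quad\text{on }\mathcal U_v.
\]
The numerator is positive and nonincreasing on $\mathcal U_v$, and the denominator is strictly increasing. Hence $\rho_v$ is \textsl{strictly decreasing on} $\mathcal U_v$.

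\step2 We show that $\mu$ is pure. Let $\nu_v$ be the probability law of a pair $(Z,Y)$ defined by
\[
\nu_v(\dd z,\dd y)\ \propto\ p_v|v-P(y)|\,\varphi(y-z)\,\mu_v(\dd z)\,\dd y.
\]
Its $Z$-marginal is equivalent to $\mu_v$. Since $Pg_0=(1-P)g_1$, the laws $\nu_0$ and $\nu_1$ have the \textsl{same} $Y$-marginal, which we call $\nu$. Put $D_v=P'/|v-P|$, so that $D_0=(1-P)\Delta$ and $D_1=P\Delta$. By construction,
\[
\E_{\nu_v}[Z|Y]=m_v(Y),\qquad\E_{\nu_v}[D_v(Y)|Z]=\rho_v(|Z|).
\]
Conditioning in each of these two ways yields
\[
\Cov_\nu(m_v,D_v)=\Cov_{\nu_v}\big(Z,D_v(Y)\big)=\Cov_{\nu_v}\big(Z,\rho_v(|Z|)\big).
\]
By Step 1, $\rho_v(|z|)$ is strictly increasing in $z$ on the optimal orders for $v=0$, and strictly decreasing for $v=1$. Therefore
\begin{equation}\label{e:cov}
\Cov_\nu(m_0,D_0)\ge0\ge\Cov_\nu(m_1,D_1),
\end{equation}
and the covariance with index $v$ vanishes only if $\mu_v$ is a point mass.

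Next apply Chebyshev's inequality for monotone functions under the probability measure proportional to $\Delta\,\dd\nu$. The functions $m_0$, $m_1$, and $P$ are nondecreasing. This gives the second inequality in each of the following chains, and \eqref{e:cov} gives the first:
\[
\E_\nu m_0\le\frac{\E_\nu[m_0(1-P)\Delta]}{\E_\nu[(1-P)\Delta]}\le\frac{\E_\nu[m_0\Delta]}{\E_\nu\Delta},\qquad
\E_\nu m_1\ge\frac{\E_\nu[m_1P\Delta]}{\E_\nu[P\Delta]}\ge\frac{\E_\nu[m_1\Delta]}{\E_\nu\Delta}.
\]
Subtracting, we get $(\E_\nu\Delta)^2\ge\E_\nu[\Delta^2]$. Jensen's inequality gives the reverse, so equality holds throughout. Both covariances in \eqref{e:cov} vanish, and $\mu$ is pure.

\step3 We characterize pure equilibria. Take orders $(-u_0,u_1)$ with $u_v>0$, their rational price, and $\zeta=u_0+u_1$. Bayes' rule and the symmetry of $\xi$ give
\[
G_v(u)=\E S_v(\zeta,\xi+u_v-u),\qquad G_v(u_v)=M_v(\zeta),\qquad\rho_v(u_v)=r_v(\zeta).
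\]
So \eqref{e:foc} is necessary, by Step 1.

For sufficiency we argue as in Lemma B.1 of MXZ. The logistic function $S_v(\zeta,\cdot)$ is log-concave, and convolution preserves log-concavity (Pr\'ekopa (1973)). Hence $G_v$ is log-concave, and $\rho_v$ is positive and nondecreasing. Then $A_v\rho_v+B_v/G_v$ is strictly increasing on $(0,b_v)$. If \eqref{e:foc} holds, \eqref{e:der} shows that $\Pi_v$ increases strictly on $(0,u_v)$ and decreases strictly on $(u_v,b_v)$. Sizes beyond a finite $b_v$ are worse than $b_v$. Thus $u_v$ is the unique best response.

\step4 We solve \eqref{e:foc}. Regard $\zeta>0$ as a parameter. The left side of the $v$th equation is continuous and increases strictly in $u_v$ from $0$ to $\infty$. By Lemma \ref{l:r}, it also increases strictly in $\zeta$. So the equation has a unique root $\hat u_v(\zeta)$, which is continuous and decreasing in $\zeta$. The function $\zeta-\hat u_0(\zeta)-\hat u_1(\zeta)$ is then continuous and strictly increasing, negative near $0$, and positive for large $\zeta$. It has exactly one zero. \qed

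\section{Proofs of Theorems \ref{t:1} and \ref{t:2}}\label{B}

For a convex hazard rate, $\tau_v(x)/x$ is nondecreasing. By \eqref{e:h},
\begin{equation}\label{e:strong}
h_v(x)-h_v(x')\ge\frac1x-\frac1{x'}\qquad\text{for }x<x'\text{ in }\{w_v>0\}.
\end{equation}
In this case $w_v^+$ vanishes at infinity, since $\lambda_v$ grows at least linearly, and $\bar x_v$ is the only maximizer of $w_v$.

\medskip\noindent\textbf{Proof of Theorem \ref{t:1} assertion (i).}\quad
By Assumption \ref{a:1}, $h_v$ decreases strictly on $(0,\bar x_v)$. It is positive there, as otherwise $w_v$ would have a maximizer below $\bar x_v$. We have $h_v(0+)=\infty$ because $w_v(0)=0$. Also $h_v(\bar x_v-)=0$. This is the first-order condition if $\bar x_v<\infty$, and it follows from $w_v(x)\le x$ otherwise.

The pairs \eqref{e:red} are therefore regular, with $b_v=\delta_N\bar x_v$ and $B_v=0$, and Proposition \ref{p:red} applies. In terms of $x_v^N:=N^{-\beta}|Z_N^*(v)|\in(0,\bar x_v)$, the system \eqref{e:foc} becomes
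\begin{equation}\label{e:sys}
h_v(x_v^N)=\delta_N\,r_v\big(\delta_N(x_0^N+x_1^N)\big),\qquad v\in\{0,1\}.
\end{equation}
\qed

\medskip\noindent\textbf{Proof of Theorem \ref{t:1} assertions (ii) and (iii).}

\medskip\noindent\underline{Case 1}\quad $\beta<1/2$, so $\delta_N\to0$. The limiting objective is $p_{1-v}w_v(|\tilde z|)$, which identifies $\tilde Z^*$. By \eqref{e:sys} and Lemma \ref{l:r},
\[
0<h_v(x_v^N)\le\delta_N^2(\bar x_0+\bar x_1).
\]
Hence $x_v^N\to\bar x_v$. For a convex hazard rate, \eqref{e:strong} gives $h_v(x_v^N)\ge(\bar x_v-x_v^N)/\bar x_v^2$, and \eqref{e:bound} follows. Since $r_v'(0)=p_v$, we also have $h_v(x_v^N)/\delta_N^2\to p_v(\bar x_0+\bar x_1)$. As $h_v(\bar x_v)=0$, this proves \eqref{e:exact}.

By \eqref{e:price}, the log-odds of $P_N^*(Y)$ equal $\log(p_1/p_0)+\zeta_NW/\sigma+\eps_V\zeta_N^2/2$, where $\zeta_N=\delta_N(x_0^N+x_1^N)$. A first-order expansion gives the price limit.

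\medskip\noindent\underline{Case 2}\quad $\beta=1/2$. Here $\delta_N=1/\sigma$, so the reduced game does not depend on $N$. The limiting objective is $\sigma\Pi_v(|\tilde z|/\sigma)$, so limiting equilibria are its pure equilibria, scaled by $\sigma$. Proposition \ref{p:red} gives all the claims.

\medskip\noindent\underline{Case 3}\quad $\beta>1/2$, so $\delta_N\to\infty$. The pairs \eqref{e:red} converge pointwise to the regular pair $\omega(u)=u$, $c=0$. As in Case 2, the limiting equilibrium is unique. It is given by $\tilde Z^*(v)=\eps_v\sigma u_v^*$, where $u^*$ is the only solution in $(0,\infty)^2$ of
\[
F(u)=(1,1),\qquad F_v(u):=u_vr_v(u_0+u_1).
\]
With $u_v^N=\delta_Nx_v^N$, equations \eqref{e:h} and \eqref{e:sys} give
\begin{equation}\label{e:F}
F_v(u^N)=1-\tau_v(u_v^N/\delta_N).
\end{equation}
In particular $u_v^Nr_v(u_v^N)\le1$, so $u^N$ is bounded.

We claim that $\tau_v(0+)=0$. For $t>1$ and small $x$, concavity gives $(t-1)xh_v(x)\ge\log(w_v(tx)/w_v(x))$. The right side tends to $\log t$ as $x\searrow0$. Letting $t\searrow1$ gives $\liminf_{x\searrow0}xh_v(x)\ge1$, and the claim follows from $\tau_v\ge0$. Every limit point of $u^N$ thus solves $F(u)=(1,1)$, so $u^N\to u^*$.

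The Jacobian $F'(u^*)$ has determinant $r_0r_1+u_0^*r_0'r_1+u_1^*r_1'r_0$, evaluated at $u_0^*+u_1^*$. This is positive by Lemma \ref{l:r}. So \eqref{e:F} yields
\[
u^N-u^*=-\big(F'(u^*)^{-1}+o(1)\big)\big(\tau_v(u_v^N/\delta_N)\big)_{v=0,1}.
\]
For a convex hazard rate, $\tau_v(x)=O(x)$, which gives the stated bound. Under the power-law hypothesis, $\tau_v(x)\sim\chi\theta K_vx^\theta$, and therefore
\begin{equation}\label{e:superrate}
N^{\theta(\beta-1/2)}\big(\eps_vE_N(v)\big)_{v=0,1}\longrightarrow-\chi\theta\sigma^{1+\theta}F'(u^*)^{-1}\big(K_v(u_v^*)^\theta\big)_{v=0,1}\neq0.
\end{equation}

Finally, in the reduced game the rational price for orders $(-u_0,u_1)$ satisfies $\partial_{u_v}P(y)=P(y)(1-P(y))(y-\eps_vu_v)$. This is bounded uniformly in $y\in\R$ and in $u$ in compact subsets of $(0,\infty)^2$. The price estimate follows. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t:2}.}\quad
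Sufficiency is Theorem \ref{t:1}(i). Suppose that Assumption \ref{a:1} fails, and drop the index $v$ from $w$, $h$, and $\bar x$.

\step1 We show that $w(x)e^{-\kappa x}$ has two maximizers on $[0,\infty)$ for some $\kappa>0$. Maximizers exist because $w(x)\le x$ and $w>0$ near $0$. Each satisfies $w(x)>0$ and $h(x)=\kappa$, and lies in $(0,\bar x)$.

Suppose the maximizer $\hat x(\kappa)$ were unique for every $\kappa$. It is locally bounded in $\kappa$, and limits of maximizers are maximizers, so $\hat x$ is continuous. It is injective because $h(\hat x(\kappa))=\kappa$. For large $\kappa$, comparison with $x=1/\kappa$ gives $\kappa\hat xe^{-\kappa\hat x}\ge1/(2e)$, so $\hat x(\kappa)\to0$ as $\kappa\to\infty$. As $\kappa\searrow0$, any finite limit point of $\hat x(\kappa)$ maximizes $w$, so $\hat x(\kappa)\to\bar x$.

Thus $\hat x$ is a decreasing bijection from $(0,\infty)$ onto $(0,\bar x)$, with inverse $h$. Then $w$ is positive and $h$ is strictly decreasing on $(0,\bar x)$, contrary to our supposition.

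\step2 Let $x_0\ne x_1$ be two such maximizers. Take $p=1/2$, and choose $\sigma$ so that $\delta_N^2(x_0+x_1)/2=\kappa$. Consider the reduced orders $(-\delta_Nx_0,\delta_Nx_1)$ and their rational price. By Lemma \ref{l:r} and Step 3 of Appendix \ref{A}, the function $x\mapsto\log G_v(\delta_Nx)$ is concave with slope $-\kappa$ at $x_v$. Hence, for all $x\ge0$,
\[
w(x)G_v(\delta_Nx)\le w^+(x)e^{-\kappa(x-x_v)}G_v(\delta_Nx_v)\le w(x_v)G_v(\delta_Nx_v).
\]
So $(-N^\beta x_0,N^\beta x_1)$ is an equilibrium strategy. Exchanging $x_0$ and $x_1$ gives a second one for the same $\sigma$. \qed

\section{Proof of Theorem \ref{t:3}}\label{C}

Throughout, $N$ is large. Let $f_N$ be the density of $\xi_N:=L_N/s_N$, and put $\psi_N=\sqrt{f_N}$ and $\psi=\sqrt\varphi$. We regard prices as functions of $Y/s_N$ and set $G_v^N(u)=\E|v-P(\xi_N+\eps_vu)|$. Steps 1 and 2 do not depend on $\beta$.

\medskip\noindent\textbf{Proof of assertion (i).}

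\step1 We collect estimates on $f_N$. We have $4\|\psi_N'\|_2^2=1+\eta_N^2$ and $\int y^2\psi_N^2=1$. The quadratic form $Q(g)=\int(4(g')^2+y^2g^2)$ is diagonal in the orthonormal basis of Hermite functions starting with $\psi$, with eigenvalues $4k+2$, $k\ge0$. If $a_k$ are the coefficients of $\psi_N$, then $\sum a_k^2=1$, $a_0\ge0$, and $\sum4ka_k^2=\eta_N^2$. Using $(1-a_0)^2\le1-a_0^2$, we get
\[
Q(\psi_N-\psi)\le\sum_{k\ge1}(4k+4)a_k^2\le2\eta_N^2.
\]
Since $Q(g)$ dominates both $2\|g\|_2^2$ and $4\|g'\|_2^2$,
\begin{equation}\label{e:H1}
\|\psi_N-\psi\|_{H^1}\le2\eta_N.
\end{equation}
By \eqref{e:eta}, $\psi_N\to\psi$ uniformly, and $f_N\to\varphi$ uniformly and in $L^1$.

Next split $\xi_N$ into three independent blocks of at least $N/4$ summands each. By \eqref{e:eta}, the density $g$ of each block has Fisher information at most $K$, so $\|g'\|_1\le K$ by the Cauchy--Schwarz inequality. Placing at most one derivative on each factor of the convolution gives $\|f_N^{(j)}\|_1\le K$ for $j\le3$. Hence, for \textsl{every} price function,
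\begin{equation}\label{e:C3}
G_v^N\in C^3,\qquad\sup_u|(G_v^N)^{(j)}(u)|\le K,\quad j\le3.
\end{equation}

\step2 We study price impact under pure strategies. For $a,b\ge0$, let
\[
k_v(a,b)=\frac{p_{1-v}ab^2}{p_va^2+p_{1-v}b^2},\qquad k_v(0,0)=0.
\]
This function is homogeneous of degree one and smooth away from the origin. So it is Lipschitz, and $\partial_bk_v$ exists everywhere, is bounded, and is continuous away from the origin.

Take reduced orders $(-u_0,u_1)$, any rational price, and $\zeta=u_0+u_1$. Bayes' rule and $f_N'=2\psi_N\psi_N'$ give
\begin{align*}
G_v^N(u_v)&=M_v^N(\zeta):=\int k_v\big(\psi_N(y),\psi_N(y+\eps_v\zeta)\big)\psi_N(y)\,\dd y,\\
-(G_v^N)'(u_v)&=R_v^N(\zeta):=2\eps_v\int k_v\big(\psi_N(y),\psi_N(y+\eps_v\zeta)\big)\psi_N'(y)\,\dd y.
\end{align*}
Prices at flows of zero density do not enter, since $f_N$ and $f_N'$ vanish a.e.\ on $\{\psi_N=0\}$. With $\psi$ in place of $\psi_N$, the integrals equal $M_v$ and $M_vr_v$. Put $r_v^N=R_v^N/M_v^N$, and note that $r_v^N(0)=0$. By \eqref{e:H1} and the Lipschitz property, for each $\bar\zeta<\infty$,
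\begin{equation}\label{e:rN}
\sup_{[0,\bar\zeta]}\big(|M_v^N-M_v|+|r_v^N-r_v|\big)\le K\eta_N.
\end{equation}

By Fubini's theorem, $M_v^N$ and $R_v^N$ are absolutely continuous, with derivatives
\[
\eps_v\int\partial_bk_v\cdot\psi_N'(y+\eps_v\zeta)\psi_N(y)\,\dd y\qquad\text{and}\qquad2\int\partial_bk_v\cdot\psi_N'(y+\eps_v\zeta)\psi_N'(y)\,\dd y,
\]
where $\partial_bk_v$ has the same arguments as $k_v$ above. Evaluate these along any convergent sequence $\zeta_N$. The factor $\partial_bk_v$ converges boundedly and pointwise, since $\psi>0$. The remaining products converge in $L^1$ by \eqref{e:H1}. So both derivatives converge locally uniformly to their Gaussian counterparts. Consequently, a version of $(r_v^N)'$ converges to $r_v'$ uniformly on $[0,\bar\zeta]$. By Lemma \ref{l:r},
\begin{equation}\label{e:mono}
r_v^N\text{ is increasing on }[0,\bar\zeta]\text{ for large }N,\qquad r_v^N(\zeta_N)/\zeta_N\to p_v\ \text{ if }0<\zeta_N\to0.
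\end{equation}

\step3 We prove a stability property of best responses. Now let $\beta\le1/2$. Then $\delta_N\le1/\sigma$ and $\delta_N\to\delta\in\{0,1/\sigma\}$. Put $x_v^*=|\tilde Z^*(v)|$. By \eqref{e:w}, the order $\eps_vN^\beta x$ earns $N^\beta U_v^N(x)$, where
\[
U_v^N(x):=w_v(x)G_v^N(\delta_Nx).
\]

Suppose that, along some sequence $N\to\infty$, type $v$ trades in direction $\eps_v$, the law of the scaled size $x$ converges weakly to a probability measure $\pi_v$, and prices are rational. By Step 1, the density of the flow given $V=v$ converges pointwise to $\int\varphi(y-\eps_v\delta x)\,\pi_v(\dd x)>0$. The prices therefore converge a.e.\ to the corresponding Gaussian rational price, which is the constant $p$ if $\delta=0$. Let $G_v$ belong to this price. Then $G_v^N\to G_v$ pointwise, and locally in $C^2$ by \eqref{e:C3}. Since $w_v^+$ vanishes at infinity,
\begin{equation}\label{e:unif}
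(U_v^N)^+\to U_v^+\ \text{ uniformly on }[0,\infty),\qquad U_v(x):=w_v(x)G_v(\delta x).
\end{equation}

Suppose in addition that each $\pi_v$ is the point mass at $x_v^*$. Then $x_v^*$ is the only maximizer of $U_v$, by \eqref{e:strong} if $\delta=0$ and by Proposition \ref{p:red} otherwise. By \eqref{e:unif}, maximizers of $U_v^N$ exist and tend to $x_v^*$. On a small fixed interval around $x_v^*$, write
\[
\log U_v^N(x)=\log\frac{w_v(x)}x+\big(\log x+\log G_v^N(\delta_Nx)\big).
\]
The first term is concave by \eqref{e:strong}. The second derivative of the bracket converges uniformly to $-x^{-2}+\delta^2(\log G_v)''(\delta x)\le-x^{-2}$. So for large $N$, $U_v^N$ has exactly one maximizer, which is also its only critical point in that interval.

\step4 We show that all equilibria are pure and close to $x^*$ for large $N$. Take any equilibria along a sequence $N\to\infty$. Since $G_0^N(0)+G_1^N(0)=1$, we may pass to a subsequence on which, say, $G_1^N(0)\ge1/2$. The other case is symmetric.

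By \eqref{e:C3}, $\max U_1^N\ge c$ for some $c>0$ independent of $N$. So type $1$ buys, with scaled sizes in the compact set $\{w_1\ge c\}\subset(0,\infty)$. The density of the flow given $V=1$ is then bounded below on $[-1,1]$, and the density given $V=0$ is bounded above, both uniformly in large $N$. Thus the price is bounded away from zero a.e.\ on $[-1,1]$, and so is $G_0^N(0)$. By the same argument, type $0$ sells, with scaled sizes in a fixed compact subset of $(0,\infty)$.

Extract weak limits $\pi_0,\pi_1$. By \eqref{e:unif}, $\int U_v^+\,\dd\pi_v=\max U_v^+>0$, so $\pi_v$ is concentrated on maximizers of $U_v$. If $\delta=0$, it is the point mass at $\bar x_v=x_v^*$. If $\delta=1/\sigma$, the limits form a possibly mixed equilibrium of the Gaussian model, so they are the point masses at $x_v^*$ by Theorem \ref{t:1}. By Step 3, the equilibria along this subsequence are eventually pure, with scaled sizes tending to $x^*$. Since the original sequence was arbitrary, the claim follows.

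\step5 We prove uniqueness and existence. Let $T=\bar x_0+\bar x_1+1$ and $\bar\zeta=T/\sigma$. By Steps 2 and 4, the scaled sizes of any equilibrium satisfy
\begin{equation}\label{e:sysN}
h_v(x_v)=\delta_Nr_v^N(\delta_Nt),\quad v\in\{0,1\},\qquad t=x_0+x_1\le T.
\end{equation}
For $t\in[0,T]$, the $v$th equation has a unique root in $\{w_v>0\}$, by \eqref{e:strong} and \eqref{e:mono}. This root lies in $(0,\bar x_v]$ and is continuous and nonincreasing in $t$. So \eqref{e:sysN} has exactly one solution $x^N$, which proves uniqueness.

The right sides of \eqref{e:sysN} are bounded, so the $x_v^N$ stay away from zero. By \eqref{e:rN}, any limit point solves $h_v(x_v)=\delta r_v(\delta(x_0+x_1))$, whose only solution is $x^*$. Hence $x^N\to x^*$. Give the orders $\eps_vN^\beta x_v^N$ their Bayes price, set to $p$ where the density of the flow vanishes. By \eqref{e:sysN}, $x_v^N$ is a critical point of $U_v^N$. By Step 3, it is the maximizer for large $N$, and its payoff is positive. This proves existence.

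\step6 We derive the rates. If $\beta<1/2$, then \eqref{e:mono} and \eqref{e:sysN} give $h_v(x_v^N)/\delta_N^2\to p_v(\bar x_0+\bar x_1)$. Both claims follow as in Case 1 of Appendix \ref{B}, where $h_v'(\bar x_v)\neq0$ by \eqref{e:strong}.

If $\beta=1/2$, put $d_v=x_v^N-x_v^*$, and subtract \eqref{e:sys} from \eqref{e:sysN}. By \eqref{e:strong}, \eqref{e:rN}, and Lemma \ref{l:r},
\[
q_vd_v+q_v'(d_0+d_1)=O(\eta_N)\qquad\text{for some }q_v\ge\bar x_v^{-2}\text{ and }0\le q_v'\le K.
\]
Dividing by $q_v$ and summing over $v$ gives $d_0+d_1=O(\eta_N)$. Hence each $d_v=O(\eta_N)$. \qed

\medskip\noindent\textbf{Proof of assertion (ii).}\quad
The density $f_N$ is positive, even, and nonincreasing in $|y|$, since convolution preserves these properties. By Step 1, $f_N\le K$. Let $f$ be the Student density of $X_1$. Then $f_N(y)=s_N\E f(s_Ny-L_{N-1})$, and $\PP\{|L_{N-1}|\le2s_N\}\ge3/4$. Since $f$ has polynomial tails,
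\begin{equation}\label{e:log}
|\log f_N(y)|\le K\log N\qquad\text{for }|y|\le N.
\end{equation}

Suppose that pure equilibria exist for arbitrarily large $N$. We work in reduced units and put $T=(\log N)^2$. Since $\delta_N$ grows like a power of $N$, the functions in \eqref{e:red} satisfy $\omega_v(u)\ge u/2$ on $[0,4T]$. As $0<P<1$ a.e., both types earn a positive payoff. So the orders are $(-u_0,u_1)$ with $u_v>0$. Put $\zeta=u_0+u_1$.

Because $G_0^N(0)+G_1^N(0)=1$, the bound \eqref{e:C3} shows that one type earns at least a positive constant independent of $N$. On the other hand, type $v$ earns at most
\[
\zeta M_v^N(\zeta)\le\frac{\zeta}{p_v}\int\min\{f_N(y),f_N(y-\zeta)\}\,\dd y\le\frac\zeta{p_v}\PP\{|\xi_N|\ge\zeta/2\}\le\frac{\min\{\zeta,4/\zeta\}}{p_v}.
\]
It follows that $\zeta\le K$, and that type $0$ earns at most $2/p_0$.

Let $\ell(y)=\log f_N(y+u_0)-\log f_N(y-u_1)$. On $[-3T,-2T]$ we have $\ell\ge0$, so $P=p/(p+(1-p)e^\ell)\ge pe^{-\ell}$ a.e.\ there. After cancellation, $\int_{-3T}^{-2T}\ell$ is the difference of two integrals of $\log f_N$ over intervals of length $\zeta$. By \eqref{e:log}, it is at most $K\log N=o(T)$. Jensen's inequality then gives $\int_{-3T}^{-2T}P\ge pT/2$ for large $N$. Therefore
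\[
\int_T^{4T}G_0^N(u)\,\dd u\ge\PP\{|\xi_N|\le T\}\int_{-3T}^{-2T}P(y)\,\dd y\ge\frac{pT}3.
\]
So some $u\in[T,4T]$ has $G_0^N(u)\ge p/9$. Selling this amount earns at least $pT/18$, which exceeds $2/p_0$ for large $N$. This is a contradiction. \qed

\section{Proof of Theorem \ref{t:4}}\label{D}

\noindent\textbf{Proof of assertion (i).}\quad
In \eqref{e:red}, put $l(u)=\lambda_v(u/\delta_N)$ and $k(u)=C_v(s_Nu)/s_N$. Both are convex, nondecreasing, and zero at $0$. The requirements on $\omega_v$ were checked in Appendix \ref{B}. On $(0,b_v)$,
\begin{equation}\label{e:B}
B_v(u)=\frac{l'(u)k(u)+(e^{l(u)}-1)k'(u)}{\chi-\chi_0e^{l(u)}-\chi ul'(u)}.
\end{equation}
The numerator is nondecreasing and tends to $0$ as $u\searrow0$. The denominator equals $e^l\omega_v'$ and is positive and nonincreasing. So both pairs are regular, and Proposition \ref{p:red} applies. \qed

\medskip\noindent\textbf{Proof of assertion (ii).}\quad
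Write $(\omega_v^N,c_v^N)$ for the pairs \eqref{e:red}. By convexity, the relations \eqref{e:power} may be differentiated (the monotone density theorem). The hypothesis implies $\beta\ge1/2$, and it forces $\alpha=1$ if $\beta=1/2$. The pairs and their first derivatives thus converge locally uniformly on $(0,\infty)$, with the following limits $(\omega_v,c_v)$.
\begin{itemize}
\item If $\beta=1/2$, then $\omega_v(u)=w_v(\sigma u)/\sigma$ and $c_v(u)=(1-e^{-\lambda_v(\sigma u)})K_\alpha u$. This pair is regular by \eqref{e:B}, with $b_v=\bar x_v/\sigma$.
\item If $\beta>1/2$, then $\omega_v(u)=u$ and $c_v(u)=\kappa u^{\theta+\alpha}$, where
\[
\kappa=K_\theta K_\alpha\sigma^{\theta+\alpha-1}\lim_{N\to\infty}N^{(\theta+\alpha-1)/2-\beta\theta}\in[0,\infty).
\]
This pair is regular with $b_v=\infty$.
\end{itemize}
Limiting equilibria are the pure equilibria of this limiting reduced game, scaled by $\sigma$. By Proposition \ref{p:red}, there is exactly one. Let $u^*$ be its reduced sizes.

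Let $u^N$ be the reduced equilibrium sizes. Since $A_v^N(u)\ge u$ by \eqref{e:h}, the system \eqref{e:foc} gives $u_v^Nr_v(u_v^N)\le1$. So $\zeta_N=u_0^N+u_1^N$ is bounded. For a sufficiently small fixed $u'\in(0,\bar x_v/\sigma)$ and all large $N$,
\[
A_v^N(u')r_v(\zeta_N)+B_v^N(u')/M_v(\zeta_N)<1,
\]
because $A_v(0+)=B_v(0+)=0$. By monotonicity, $u_v^N>u'$. Any limit point $u$ therefore satisfies $0<u_v\le b_v$ and
\[
\omega_v'(u_v)=\omega_v(u_v)r_v(u_0+u_1)+c_v'(u_v)/M_v(u_0+u_1)>0.
\]
Thus $u_v<b_v$, and $u$ solves \eqref{e:foc} for the limiting game. Hence $u^N\to u^*$. Uniform convergence of prices follows as in Case 3 of Appendix \ref{B}. \qed

\end{appendices}

\end{document}
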